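# Resolving Pulses of Several Unknown Shapes from Compressive Fourier Measurements

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study $S$ overlapping pulses that need not share a shape. The shapes, their number, and the assignment of pulses to shapes are unknown. The data are Fourier samples of multiple snapshots whose amplitude matrix has full row rank. For analytic spectra that are not echoes of one another, we characterize what a minimal model of the noiseless data determines: the relative delays within each family of linearly dependent shapes, and no other delays. When the shapes repeat, almost any $2S+1$ frequencies suffice, while $2S-1$ do not in general. For repeated shapes we also give a polynomial-time estimator. It uses $S/\alpha$ random frequencies up to a logarithmic factor, where $\alpha$ measures the independence of the shapes. Only pulses of equal shape must be separated, and inverse-polynomial noise is tolerated. At high SNR, each delay pattern that does not fit inside another is estimated at the known-shape rate, up to conditioning and logarithmic factors.**

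***Index Terms*—blind deconvolution, blind demixing, compressed sensing, identifiability, perturbation analysis**

## I. Introduction

We consider the resolution of overlapping pulses that come from several sources, each with its own unknown waveform. An antenna array receives echoes of several transmitters, and an electrode array records action potentials of several motor units. The receiver must decide how many waveforms are present, group the pulses accordingly, and estimate their delays. We ask when this is possible and how many Fourier measurements it takes.

The theory of pulses of unknown shape has concentrated on one common shape. Bresler and Delaney [3] applied ESPRIT when the spectrum agrees on pairs of frequencies, and further subspace methods appear in [4]. Kalra and Lee [1], [2] gave a non-asymptotic analysis for random doublets. Their bound contains a model error that persists without noise. Eldar, Liao and Tang [5] allow an arbitrary common spectrum but require uncorrelated amplitudes. Other guarantees assume that the shapes are known or are dilates of a given kernel [6]–[8], or that they lie in known random subspaces [9]–[11]. We are not aware of a recovery guarantee for several unknown shapes, off-grid delays and compressive samples without such side information.

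Doublets work because a slowly varying common spectrum nearly cancels between adjacent frequencies. Several arbitrary spectra do not cancel. We instead compare the signal subspace with its own time shifts, which meet it at the delays between pulses of equal shape. For integer shifts of contiguous data, this idea is known in blind equalization [12], [13]. Off the grid, up to $S^2$ delay differences can coincide or nearly coincide at any scale, so the intersections are unstable and do not directly reveal the groups.

The paper makes three contributions.

1. We show that suitable eigenvalue counts are stable despite these coincidences, and that they determine all groups in polynomial time (Proposition III.1).
2. For shapes with independence constant $\alpha$, about $S/\alpha$ random frequencies suffice, provided pulses of equal shape are a few Rayleigh lengths apart. Pulses of different shapes may even coincide (Theorem IV.1).
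3. For analytic, echo-free spectra we settle noiseless identifiability, allowing every pulse its own shape. For repeated shapes the worst-case number of frequencies is $2S$ or $2S+1$ (Theorem V.1).

All proofs are in the Appendix.

## II. Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm. The symbols $\sigma_k$ and $\lambda_k$ denote the $k$th largest singular value and eigenvalue, $\kappa$ the condition number, and $\dagger$ the pseudoinverse. The distance between subspaces is the norm of the difference of their orthogonal projectors, and $\boldsymbol P^\perp=\boldsymbol I-\boldsymbol P$. For sets of equal size, the matching distance $\operatorname{md}$ is the smallest possible maximum displacement under a bijection. The constants $C,C_i,c_i$ and those hidden in $\lesssim$ are absolute.

## III. Perturbation analysis with several unknown pulse shapes

The $l$th snapshot is

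$$y_l(t)=\sum_{k=1}^S x_{k,l}\,g_{c(k)}(t-\tau_k),\qquad \tau_k\in[0,T],\quad l\in[L]. \tag{1}$$

The shapes $g_1,\dots,g_K$, their number $K$, and the labels $c(k)$ are unknown. Let $G_c$ be the spectrum of $g_c$. Let $\Omega$ be a finite set of frequencies with $2\pi|\omega|\le B$, and put $\boldsymbol D_t=\operatorname{diag}(e^{-\mathrm j2\pi\omega t})_{\omega\in\Omega}$. The noiseless data are

$$\boldsymbol Y=\boldsymbol F\boldsymbol X,\qquad \boldsymbol F=[\boldsymbol f_1,\dots,\boldsymbol f_S],\qquad \boldsymbol f_k=\boldsymbol D_{\tau_k}\big(G_{c(k)}(\omega)\big)_{\omega\in\Omega}.$$

As in [1], $\boldsymbol X=(x_{k,l})$ has full row rank. Let $\boldsymbol P$ project onto the range of $\boldsymbol F$.

The group $\mathcal T_c=\{\tau_k:c(k)=c\}$ can be shifted by shifting $g_c$ the opposite way. The target is therefore the *pattern* $\mathcal T_c^0=\mathcal T_c-\min\mathcal T_c$. Define

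$$\Sigma_k=\mathcal T_{c(k)}-\tau_k,\qquad d_k(t)=\min\{1,B\operatorname{dist}(t,\Sigma_k)\}.$$

If $t\in\Sigma_k$, then $\boldsymbol D_t\boldsymbol f_k$ is again a column of $\boldsymbol F$. The following condition, with $\mu>0$, says that there are no other coincidences. After a common rescaling of $\boldsymbol F$, we require for all $|t|\le T$ and $\boldsymbol a\in\mathbb C^S$ that

$$\|\boldsymbol f_k\|\le1,\qquad \|\boldsymbol F\boldsymbol a\|\ge\mu\|\boldsymbol a\|,\qquad \|\boldsymbol P^\perp\boldsymbol D_t\boldsymbol F\boldsymbol a\|^2\ge\mu^2\sum_k d_k(t)^2|a_k|^2. \tag{2}$$

Section IV verifies (2) for random frequencies.

The estimator receives $\mu$, an orthonormal basis $\widehat{\boldsymbol U}\in\mathbb C^{|\Omega|\times S}$ with projector $\widehat{\boldsymbol P}$, and a bound $\varepsilon\ge\|\widehat{\boldsymbol P}-\boldsymbol P\|$. Set

$$\eta=5\varepsilon,\qquad \theta=250S^3\eta/\mu^4,\qquad \boldsymbol R_t=\widehat{\boldsymbol P}^\perp\boldsymbol D_t\widehat{\boldsymbol U},\qquad \boldsymbol Q_t=\boldsymbol R_t^{\mathsf H}\boldsymbol R_t+\eta^2\boldsymbol I_S.$$

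1. Mark each $t\in(\eta/B)\mathbb Z\cap[-T,T]$ with $\sigma_S(\boldsymbol R_t)\le2\eta$. Split the marked points into *cells* at every gap larger than $\theta/B$. Pick a point $t_I$ in each cell $I$, with $t_I=0$ if $0\in I$.
2. Form $\boldsymbol H_I=(\sum_{t\in I}\boldsymbol Q_t^{-1})^{-1}$. For a set $\mathcal I$ of cells, let $n(\mathcal I)$ count the eigenvalues of $\sum_{I\in\mathcal I}\boldsymbol H_I$ that are at most $5S^2\eta^2/\mu^2$.
3. Start with an empty list and repeat the following $S$ times. Set $\mathcal I=\emptyset$ and scan the cells once. Add $I$ to $\mathcal I$ whenever $n(\mathcal I\cup\{I\})$ exceeds the number of list entries containing $\mathcal I\cup\{I\}$. Then append $\mathcal I$ to the list.
4. For each list entry $\mathcal I$, return $\widehat{\mathcal T}=\{t_I:I\in\mathcal I\}$ if it has no negative element. With it, return a unit vector $\widehat{\boldsymbol g}$ minimizing $\sum_{t\in\widehat{\mathcal T}}\|\widehat{\boldsymbol P}^\perp\boldsymbol D_t\widehat{\boldsymbol g}\|^2$.

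Recovering a shape needs one more condition. If $\mathcal T_c+s\subset\mathcal T_{c'}$ with $c'\neq c$, adding a multiple of $g_{c'}(\cdot-s)$ to $g_c$ leaves the signal subspace unchanged. For $\delta\in(0,1]$, call group $c$ *$\delta$-distinct* if

$$\max_{\tau\in\mathcal T_c}\operatorname{dist}(\tau+s,\mathcal T_{c'})\ge\delta/B\qquad\text{for all }c'\ne c,\ s\in\mathbb R.$$

**Proposition III.1.** *Suppose that (2) holds and $0<\varepsilon\le10^{-4}(\mu/S)^5$. Put $\xi=2500S^5\varepsilon/\mu^4$. The estimator returns exactly $K$ sets. After relabeling, $|\widehat{\mathcal T}_c|=|\mathcal T_c|$ and*

$$\operatorname{md}(\widehat{\mathcal T}_c,\mathcal T_c^0)\le\xi/B,\qquad c\in[K].$$

*If group $c$ is $\delta$-distinct and $k$ is its earliest pulse, then*

$$\sin\angle(\widehat{\boldsymbol g}_c,\boldsymbol f_k)\le 8S^{3/2}\xi/(\mu^2\delta).$$

*The number of arithmetic operations and singular value decompositions is polynomial in $|\Omega|$, $BT$, $1/\mu$ and $\ln(1/\varepsilon)$.*

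The delay bound needs no genericity of the delays. Patterns may be periodic, equal, nested, or arbitrarily close to any of these. The reason is that the parallel sum [14] in Step 2 acts as a logical "or" over a cell, while the ordinary sum acts as an "and". Thus $n(\mathcal I)$ counts the pulses that have a partner in every cell of $\mathcal I$, although no individual pulse has been isolated.

## IV. Estimation with random subarrays

Let $\widetilde\Omega=\{n\Gamma:|n|\le\widetilde M\}$ with $\Gamma\le1/(3T)$, and let $B=2\pi\widetilde M\Gamma$. Include each grid point in $\Omega$ independently with probability $M/|\widetilde\Omega|\le1$. Normalize the shapes so that $|G_c|\le1$ on $\widetilde\Omega$. The shapes may be deterministic. They may also be random, provided the vectors $(G_c(\omega))_c$ are independent across $\omega$ and independent of the sampling.

An *independence constant* is a number $\alpha>0$ such that

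$$\sum_{\omega\in\widetilde\Omega}\mathbb E\Big|\sum_cG_c(\omega)p_c(\omega)\Big|^2\ \ge\ \alpha\sum_{\omega\in\widetilde\Omega}\sum_c|p_c(\omega)|^2 \tag{3}$$

for all $|t|\le T$ and all sums $p_c(\omega)=\sum_{x\in\mathcal T_c\cup(\mathcal T_c+t)}b_{c,x}e^{-\mathrm j2\pi\omega x}$. Necessarily $\alpha\le1$. Here are three examples.

- For one shape, $\alpha=\widetilde\rho^{-2}$ works, where $\widetilde\rho$ is the dynamic range used in [1].
- Let $G_c=(1-\rho)G_c^0+\rho s_c$, where $|G_c^0|\le1$ is arbitrary and the $s_c(\omega)$ are independent, centered and unimodular. Then $\alpha=\rho^2$ works for all $K$, $S$ and delays. Unknown OFDM waveforms with independent uniform PSK symbols have $\alpha=1$.
- For Gaussian pulses of distinct widths, $\alpha$ stays bounded away from zero as $\Gamma\to0$ with the other parameters fixed (Appendix B).

We add one linearized correction. Write $\widehat{\mathcal T}_c=\{0=\hat x_1<\dots<\hat x_s\}$ and $\dot{\boldsymbol D}=\operatorname{diag}(-\mathrm j2\pi\omega)$. Solve the least squares problem

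$$\min_{\boldsymbol h,\ \boldsymbol u\in\mathbb C^s,\ u_1=0}\ \sum_{i}\big\|\widehat{\boldsymbol P}^\perp\boldsymbol D_{\hat x_i}(\widehat{\boldsymbol g}_c+\boldsymbol h+u_i\dot{\boldsymbol D}\widehat{\boldsymbol g}_c)\big\|^2+|\widehat{\boldsymbol g}_c^{\mathsf H}\boldsymbol h|^2 \tag{4}$$

and set $\widehat{\mathcal T}_c^+=\{\hat x_i+\operatorname{Re}u_i\}$.

**Theorem IV.1.** *Assume (3), and let pulses of equal shape be at least $\Delta$ apart, where $\Delta\le T$. Let $\widehat{\boldsymbol U}$ consist of the top $S$ left singular vectors of $\widehat{\boldsymbol Y}=\boldsymbol Y+\boldsymbol Z$. Here $\boldsymbol Z$ is independent noise with i.i.d. $\mathcal{CN}(0,\sigma^2)$ entries and $\sigma>0$. Put $\boldsymbol R_{\boldsymbol X}=\boldsymbol X\boldsymbol X^{\mathsf H}/L$ and*

$$\nu=\frac{\sigma}{\sqrt{\alpha\lambda_S(\boldsymbol R_{\boldsymbol X})}},\qquad \varepsilon=C_1\Big(\frac{\nu}{\sqrt L}+\frac{\nu^2}{\sqrt{ML}}\Big),\qquad \mu=c_1\sqrt\alpha .$$

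*The absolute constants can be chosen so that the following holds. If $p\in(0,1)$ and*

$$B\Delta\ge C_2,\qquad M\ge C_3\frac S\alpha\ln\frac{SBT}{\alpha p},\qquad \varepsilon\le10^{-4}(\mu/S)^5, \tag{5}$$

*then with probability at least $1-p$:*

*(a) The conclusions of Proposition III.1 hold. In particular, $K$ and the group sizes are recovered, and $\operatorname{md}(\widehat{\mathcal T}_c,\mathcal T_c^0)\lesssim S^5\varepsilon/(\alpha^2B)$ for every $c$.*

*(b) Let $\Pi=(2S/(\alpha\delta))^{C_4}$. If $\Pi\varepsilon\le1$, every $\delta$-distinct group satisfies*

$$\operatorname{md}(\widehat{\mathcal T}^+_c,\mathcal T_c^0)\lesssim\frac\nu B\sqrt{\frac{\ln(2S/p)}{ML}}+\frac{\Pi\nu^2}{B}\Big(\frac1L+\frac1{\sqrt{ML}}\Big). \tag{6}$$

**Remark IV.2.** The first term of (6) dominates when $\Pi\nu(1+\sqrt{M/L})\le1$, and it is nearly optimal. Moving one delay by $u$ changes $\boldsymbol Y$ by at most $B|u|\sqrt{|\Omega|L\lambda_1(\boldsymbol R_{\boldsymbol X})}$ in Frobenius norm. A change smaller than $\sigma$ cannot be detected reliably in Gaussian noise. So an error of order $\sigma/(B\sqrt{ML\lambda_1(\boldsymbol R_{\boldsymbol X})})$ is unavoidable even when the shapes, labels and amplitudes are known. The first term of (6) exceeds this by the factor $\sqrt{\kappa(\boldsymbol R_{\boldsymbol X})\ln(2S/p)/\alpha}$.

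Both bounds vanish as $\sigma\to0$, and as $L\to\infty$ with $\lambda_S(\boldsymbol R_{\boldsymbol X})$ bounded below. With $B=C_2/\Delta$ and $\alpha$ fixed, the number of frequencies depends on the separation only through $\ln(T/\Delta)$. It depends on $K$ only through $\alpha$. The powers of $S$ in the noise threshold are large, and we have not optimized them.

## V. Identifiability

We now give pulse $k$ its own nonzero spectrum $G^{(k)}$, real-analytic on $\mathbb R$. This includes all pulses of finite duration. Let $K$ be the dimension of the unknown space $\mathcal G=\operatorname{span}_kG^{(k)}$.

Write $e_t(\omega)=e^{-\mathrm j2\pi\omega t}$, and let $\mathcal R$ be the ring of finite linear combinations of the $e_t$, $t\in\mathbb R$. Call $\mathcal G$ *echo-free* if a basis of $\mathcal G$ is linearly independent over $\mathcal R$. This excludes, for instance, counting a shape and its own translate as two shapes.

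The condition is automatic for $K=1$. It also holds if some basis satisfies $G_{c+1}(\omega)/G_c(\omega)\to0$ as $\omega\to\infty$, because a nonzero element of $\mathcal R$ is bounded and does not tend to zero. Examples are Gaussians of distinct widths and polynomial multiples of one Gaussian.

A *circuit* is a minimal set of pulses whose spectra are linearly dependent. Being equal or lying in a common circuit is an equivalence relation on pulses [15, Ch. 4], and we call its classes *families*. The pattern of a family is its set of delays minus the smallest one. In model (1) with linearly independent shapes, the families are the groups.

A *representation* of $\boldsymbol Y$ is any factorization

$$\boldsymbol Y=[\boldsymbol D_{\tau_1'}\boldsymbol\gamma_1,\dots,\boldsymbol D_{\tau_S'}\boldsymbol\gamma_S]\,\boldsymbol X',\qquad \tau_k'\in\mathbb R,\quad\boldsymbol\gamma_k\in\mathbb C^{|\Omega|}.$$

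Its *order* is $\dim\operatorname{span}_k\boldsymbol\gamma_k$. Its families and patterns are defined from the $\boldsymbol\gamma_k$ in the same way.

**Theorem V.1.** *Suppose that $\boldsymbol X$ has full row rank, $\mathcal G$ is echo-free, and the delays within each family are distinct. The following hold for almost every choice of $M$ real frequencies.*

*(a) If $M\ge(K+1)S+K$, every representation has order at least $K$. Every representation of order $K$ with distinct delays within each family has the true multiset of patterns.*

*(b) Suppose that each spectrum is one of $K$ shapes, as in (1). If $M\ge2S+1$, every representation uses at least $K$ distinct vectors $\boldsymbol\gamma_k$. If it uses exactly $K$, its groups of equal vectors have the true multiset of patterns.*

*(c) In the setting of (b), suppose that one shape occurs exactly twice, at a spacing $t_0$ shared by no other pair of equal shape. If $M\le2S-1$, then for every $t$ near $t_0$ there is a representation with at most $K$ distinct vectors in which this pair has spacing $t$ and all other pulses are unchanged.*

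No further delay information can be recovered in (a), because shifting one family against the others gives another representation of order $K$. A pulse can therefore be located relative to other pulses exactly when its shape is a linear combination of theirs. Unlike [9]–[11], the theorem does not need the subspace of shapes to be known, but it does need $L\ge S$ snapshots.

## VI. Conclusion

With amplitudes of full row rank, pulses can be resolved without a common shape. For echo-free analytic spectra, linear dependence among the shapes is exactly what makes relative delays identifiable. For repeated shapes satisfying (3) and (5), a nearly linear number of random frequencies supports stable polynomial-time recovery. We have not proved stability for general dependent shapes, and the case $L<S$ is not covered.

## Appendix

### A. Proof of Proposition III.1

Rescale time so that $B=1$. Then $\|\boldsymbol D_t-\boldsymbol D_s\|\le|t-s|$. By (2), $\mu\le1$, and distinct pulses of equal shape satisfy

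$$|\tau_k-\tau_j|\ge\|\boldsymbol f_k-\boldsymbol f_j\|\ge\mu.$$

The hypothesis on $\varepsilon$ gives $\xi=2S^2\theta\le\mu/4$.

*Step 1: Comparison with diagonal matrices.* Let $\boldsymbol A=\widehat{\boldsymbol U}^{\mathsf H}\boldsymbol F$ and $\boldsymbol z=\boldsymbol A\boldsymbol a$. Since $\widehat{\boldsymbol U}\boldsymbol z=\widehat{\boldsymbol P}\boldsymbol F\boldsymbol a$,

$$0.9\|\boldsymbol F\boldsymbol a\|\le\|\boldsymbol z\|\le\|\boldsymbol F\boldsymbol a\|\le\sqrt S\|\boldsymbol a\|,\qquad \big|\|\boldsymbol R_t\boldsymbol z\|-\|\boldsymbol P^\perp\boldsymbol D_t\boldsymbol F\boldsymbol a\|\big|\le0.4\eta\|\boldsymbol F\boldsymbol a\|. \tag{7}$$

In particular, $\boldsymbol A$ is invertible. Put $q^2=\sum_kd_k(t)^2|a_k|^2$. We have $\|\boldsymbol P^\perp\boldsymbol D_t\boldsymbol f_k\|\le d_k(t)\|\boldsymbol f_k\|$. Together with (2) and (7), this gives

$$\|\boldsymbol R_t\boldsymbol z\|\le\sqrt S(q+0.4\eta\|\boldsymbol a\|),\qquad \|\boldsymbol R_t\boldsymbol z\|+\eta\|\boldsymbol z\|\ge\mu(q+\eta\|\boldsymbol a\|/2).$$

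Hence, with $\boldsymbol\Lambda_t=\operatorname{diag}(d_k(t)^2+\eta^2)$,

$$\frac{\mu^2}8\boldsymbol\Lambda_t\preceq\boldsymbol A^{\mathsf H}\boldsymbol Q_t\boldsymbol A\preceq2S\boldsymbol\Lambda_t. \tag{8}$$

*Step 2: Cells.* Let $\Sigma=\bigcup_k\Sigma_k$, which has at most $S^2$ points. If $d_k(t)\le\eta$, applying (7) to the $k$th coordinate vector gives $\sigma_S(\boldsymbol R_t)\le1.4\eta/0.9<2\eta$. So each $x\in\Sigma$ has a marked point within $\eta$.

Conversely, applying (2) and (7) to a least singular vector gives

$$\min_kd_k(t)\le(\sigma_S(\boldsymbol R_t)+0.4\eta)\sqrt S/\mu. \tag{9}$$

Every marked point is thus within $\zeta=3\sqrt S\eta/\mu\le\theta/8$ of $\Sigma$.

The marked points within $\zeta$ of a given $x\in\Sigma$ lie in one cell, denoted $I(x)$. Every cell arises in this way. A cell is covered by at most $S^2$ intervals of length $2\zeta$ and has gaps at most $\theta$, so its diameter is at most $1.25S^2\theta$. Consequently,

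$$|x-t_{I(x)}|\le\xi,\qquad \operatorname{dist}(x,\operatorname{conv}I)\ge\theta-\eta\ge\theta/2\quad\text{for } I\ne I(x). \tag{10}$$

Define the *signature* of pulse $k$ as $\mathcal I_k=\{I(x):x\in\Sigma_k\}$.

*Step 3: Exact counting.* We claim that

$$n(\mathcal I)=\#\{k:\mathcal I\subset\mathcal I_k\}. \tag{11}$$

Inversion reverses the semidefinite order and addition preserves it. So (8) remains true when $\boldsymbol Q_t$ is replaced by $\boldsymbol H_I$ and $\boldsymbol\Lambda_t$ by $\operatorname{diag}(h_{I,k})$, where

$$h_{I,k}^{-1}=\sum_{t\in I}(d_k(t)^2+\eta^2)^{-1}.$$

If $I\in\mathcal I_k$, one term has $d_k(t)\le\eta$, so $h_{I,k}\le2\eta^2$.

If $I\notin\mathcal I_k$, then (10) shows that $d_k(t)$ is at least $\theta/2$ plus the distance from $t$ to the nearer end of $I$. This lower bound is below $1$, so the truncation in $d_k$ does not affect it. Therefore

$$h_{I,k}^{-1}\le2\sum_{i\ge0}(\theta/2+i\eta)^{-2}\le\frac8{\theta^2}+\frac4{\theta\eta}\le\frac6{\theta\eta}.$$

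Let $\boldsymbol H=\sum_{I\in\mathcal I}\boldsymbol H_I$ and $\mathcal K=\{k:\mathcal I\subset\mathcal I_k\}$. If $\boldsymbol a\neq\boldsymbol 0$ is supported on $\mathcal K$, then $|\mathcal I|\le S$ and

$$\boldsymbol z^{\mathsf H}\boldsymbol H\boldsymbol z\le4S^2\eta^2\|\boldsymbol a\|^2\le\frac{5S^2\eta^2}{\mu^2}\|\boldsymbol z\|^2.$$

If $\boldsymbol a\ne\boldsymbol0$ is supported outside $\mathcal K$, then

$$\boldsymbol z^{\mathsf H}\boldsymbol H\boldsymbol z\ge\frac{\mu^2\theta\eta}{48S}\|\boldsymbol z\|^2>\frac{5S^2\eta^2}{\mu^2}\|\boldsymbol z\|^2.$$

The Courant–Fischer theorem gives (11).

*Step 4: Patterns.* Suppose inductively that the list is a proper sub-multiset of $\{\mathcal I_k\}_k$. By (11), a cell is accepted exactly when the enlarged set lies in an unlisted signature. At the end of a scan, $\mathcal I\subset\mathcal I_k$ for some unlisted $\mathcal I_k$. Every cell of $\mathcal I_k$ then passed the test when it was scanned, so $\mathcal I=\mathcal I_k$. The final list is therefore the multiset of all signatures.

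The points of $\Sigma_k$ are at least $\mu\ge4\xi$ apart. By (10), the map $x\mapsto t_{I(x)}$ is strictly increasing on $\Sigma_k$, and it fixes $0$. The estimator thus keeps exactly the signatures of the $K$ earliest pulses. For these, $\Sigma_k=\mathcal T^0_{c(k)}$, and (10) gives the delay bound.

*Step 5: Shapes.* Let $k$ be the earliest pulse of a $\delta$-distinct group. For every $j\ne k$, some $x\in\Sigma_k$ has $d_j(x)\ge\mu\delta$. For $j$ in another group this follows from the definition. For $j$ in the same group, take $x=\max\Sigma_k$.

Define $\mathcal A\boldsymbol h=(\boldsymbol P^\perp\boldsymbol D_x\boldsymbol h)_{x\in\Sigma_k}$ and write $\boldsymbol h=\boldsymbol F\boldsymbol a+\boldsymbol P^\perp\boldsymbol h$. The term $x=0$ gives $\|\boldsymbol P^\perp\boldsymbol h\|\le\|\mathcal A\boldsymbol h\|$. Then (2) gives $\mu^2\delta|a_j|\le2\|\mathcal A\boldsymbol h\|$ for $j\ne k$. Hence

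$$\operatorname{dist}(\boldsymbol h,\mathbb C\boldsymbol f_k)\le\frac{2S}{\mu^2\delta}\|\mathcal A\boldsymbol h\|. \tag{12}$$

The operator used to compute $\widehat{\boldsymbol g}_c$ differs from $\mathcal A$ by at most $\sqrt S(\varepsilon+\xi)\le2\sqrt S\xi$. Since $\mathcal A\boldsymbol f_k=\boldsymbol0$, its minimizer satisfies $\|\mathcal A\widehat{\boldsymbol g}_c\|\le4\sqrt S\xi$. Now apply (12).

*Step 6: Cost.* The marked points can be found by bisection, starting from intervals of length at most $\mu/(4\sqrt S)$. The function $\sigma_S(\boldsymbol R_t)$ is $1$-Lipschitz. So an interval of length $h\ge\eta$ can be discarded if the value at its center exceeds $2\eta+h$. By (9), $O(S^{5/2}/\mu)$ intervals survive at each of the $O(\ln(1/\varepsilon))$ levels. The scans then evaluate $n$ at most $S^3$ times. ∎

### B. Proof of Theorem IV.1

*Step 1: A well-conditioned basis.* We prove an Ingham-type inequality with divided differences, in the spirit of [16].

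Write $u=n/\widetilde M$ for $\omega=n\Gamma$, so that $e^{-\mathrm j2\pi\omega x}=e^{-\mathrm jBxu}$. Fix $t$ and a group $c$. Match pulse $k$ to pulse $j$ of this group if $|\tau_k+t-\tau_j|\le\Delta/3$. This is a partial bijection. Let $\chi(v)$ be $v$ clipped to $[-1,1]$, and put

$$\psi_v(u)=(e^{-\mathrm jvu}-1)/\chi(v),\qquad\psi_0(u)=-\mathrm ju.$$

For $|u|\le1$, this function is bounded by $2$ and is $1$-Lipschitz in $v$.

Associate two functions with each pulse $k$ of the group. The first is $e^{-\mathrm jB\tau_ku}$. The second is $e^{-\mathrm jB(\tau_k+t)u}$ if $k$ is unmatched. If $k$ is matched to $j$, the second is $e^{-\mathrm jB\tau_ju}\psi_{v_k}(u)$ with $v_k=B(\tau_k+t-\tau_j)$. We claim that the Gram matrix of these functions, averaged over $\widetilde\Omega$, is at least $c_0\boldsymbol I$.

It suffices to prove this for the average $\langle\cdot\rangle$ with weights proportional to $(1-u^2)^2$. For $m\le2$, the sequence $u^m(1-u^2)^2$, extended by zero, has second differences $O(\widetilde M^{-2})$. Two summations by parts give

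$$|\langle u^me^{-\mathrm jBxu}\rangle|\lesssim\big(B\operatorname{dist}(x,\Gamma^{-1}\mathbb Z)\big)^{-2}. \tag{13}$$

The segments joining matched points and the unmatched points of $\mathcal T_c$ and $\mathcal T_c+t$ form clusters. These are at least $\Delta/3$ apart modulo $\Gamma^{-1}$, since they lie in an interval of length $2T$.

For $|v|\le1$ we have $\psi_v(u)=-\mathrm ju\int_0^1e^{-\mathrm jvus}ds$. Each of our functions therefore has the form $u^m\int e^{-\mathrm jBxu}d\pi(x)$, where $m\le1$ and $\pi$ is a measure of total variation at most $2$ on one cluster. By (13), the Gram entries between different clusters have absolute row sums $O((B\Delta)^{-2})$.

A singleton cluster has Gram block $1$. The block of a matched pair has trace at most $5$, and its determinant is the variance of $\psi_v$. By (13), this variance is at least $1/2$ when $|v|$ exceeds an absolute constant $v_0\ge1$. For $|v|\le v_0$,

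$$|\psi_v(u)-\psi_v(u')|\ge\frac1{\pi v_0}\qquad\text{whenever}\qquad\frac1{2v_0}\le|u-u'|\le\frac1{v_0}.$$

Such pairs carry weight bounded below, because $\widetilde M\ge3B\Delta/(2\pi)$ is large. So the variance is again bounded below. The claim follows for $C_2$ large.

*Step 2: Sampling.* Multiply the functions of group $c$ by $G_c$. Let $\boldsymbol V_t\in\mathbb C^{|\Omega|\times2S}$ contain the samples of all the resulting functions. Each row has squared norm at most $5S$. Step 1 and (3) give

$$\mathbb E\,\boldsymbol V_t^{\mathsf H}\boldsymbol V_t\succeq c_0\alpha M\boldsymbol I.$$

The finitely many $t$ at which some $v_k=0$ are covered by continuity.

We use the matrix Chernoff bound [17]. A sum of independent positive semidefinite $d\times d$ matrices of norm at most $R$, with mean at least $m\boldsymbol I$, has least eigenvalue below $m/2$ with probability at most $de^{-m/(8R)}$.

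Cover $[-T,T]$ by at most $2S^2+1$ closed intervals on whose interiors the matching is constant. Step 1 remains valid at the endpoints with the same matching. Except with probability $e^{-M/3}$, we have $|\Omega|\le2M$. In that case $\boldsymbol V_t/\sqrt M$ is $CB\sqrt S$-Lipschitz on each interval.

Take a union bound over a net of $O(S^2+BT\sqrt{S/\alpha})$ points. By (5), with probability at least $1-p/3$,

$$|\Omega|\le2M\qquad\text{and}\qquad\sigma_{2S}(\boldsymbol V_t)\ge\mu\sqrt{2M}\quad\text{for all }|t|\le T.$$

Expand $\boldsymbol D_t\boldsymbol F\boldsymbol a-\boldsymbol F\boldsymbol b$ in the columns of $\boldsymbol V_t$. The second function of pulse $k$ has coefficient $a_k$ or $\chi(v_k)a_k$, of modulus at least $d_k(t)|a_k|$. Also, $\boldsymbol F$ is a column submatrix of $\boldsymbol V_t$. Thus $\boldsymbol F/\sqrt{2M}$ satisfies (2).

The same basis justifies the Gaussian example of Section IV. As $\Gamma\to0$, the Gram matrix of these $2S$ functions over $\widetilde\Omega$ converges uniformly in $t$. The limit is continuous on each closed interval. It is positive definite, because comparing decay rates excludes every nontrivial relation $\sum_c(p_c+\omega q_c)G_c=0$ with $p_c,q_c\in\mathcal R$. Compactness gives the lower bound on $\alpha$.

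*Step 3: Noise.* Condition on the event of Step 2. From now on $\boldsymbol F$ denotes the normalized matrix, so $\boldsymbol Y=\sqrt{2M}\boldsymbol F\boldsymbol X$. Write $\lambda=\lambda_S(\boldsymbol R_{\boldsymbol X})$. Let $[\boldsymbol O,\boldsymbol O_\perp]$ be unitary, with $\boldsymbol O$ spanning the range of $\boldsymbol X^{\mathsf H}$. Put $\boldsymbol E=\boldsymbol Z\boldsymbol X^\dagger/\sqrt{2M}$.

A standard Gaussian matrix $\boldsymbol N$ with at most $2M$ rows and $n$ columns satisfies $\|\boldsymbol N\boldsymbol N^{\mathsf H}-n\boldsymbol I\|\lesssim\sqrt{nM}+M$ with probability at least $1-2e^{-M}$ [18, Thm. 4.6.1]. Apply this to $\boldsymbol Z\boldsymbol O/\sigma$ and $\boldsymbol Z\boldsymbol O_\perp/\sigma$. With probability at least $1-p/3$, we obtain $\|\boldsymbol E\|\lesssim\sigma/\sqrt{L\lambda}$ and

$$\widehat{\boldsymbol Y}\widehat{\boldsymbol Y}^{\mathsf H}=2M(\boldsymbol F+\boldsymbol E)\boldsymbol X\boldsymbol X^{\mathsf H}(\boldsymbol F+\boldsymbol E)^{\mathsf H}+(L-S)\sigma^2\boldsymbol I+\boldsymbol\Xi,\qquad\|\boldsymbol\Xi\|\lesssim\sigma^2(\sqrt{ML}+M).$$

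For $C_1$ large, $\|\boldsymbol E\|\le\mu\varepsilon/4$. The range of $\boldsymbol F+\boldsymbol E$ is then within $\varepsilon/2$ of the range of $\boldsymbol F$.

By the Davis–Kahan theorem [19], adding $\boldsymbol\Xi$ to a positive semidefinite matrix $\boldsymbol H$ of rank $S$ moves its top eigenspace by at most $2\|\boldsymbol\Xi\|/\lambda_S(\boldsymbol H)$. So the distance $\varepsilon_2$ between the ranges of $\widehat{\boldsymbol U}$ and $\boldsymbol F+\boldsymbol E$ satisfies

$$\varepsilon_2\lesssim\nu^2\big(1/L+1/\sqrt{ML}\big). \tag{14}$$

For $C_1$ large this is at most $\varepsilon/2$. Proposition III.1 now gives (a).

*Step 4: Correction.* In this step, $O(\cdot)$ hides a fixed power of $2S/(\alpha\delta)$. We take $C_4$ large enough that all $O(\varepsilon)$ terms below are small. Again set $B=1$.

Let $k$ be the earliest pulse of a $\delta$-distinct group. Write $\Sigma_k=\{0=x_1<\dots<x_s\}$, $\boldsymbol f_{j_i}=\boldsymbol D_{x_i}\boldsymbol f_k$, and $\boldsymbol g_0=\boldsymbol f_k/\|\boldsymbol f_k\|$. On pairs with $u_1=0$, define

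$$\boldsymbol J(\boldsymbol h,\boldsymbol u)=(\boldsymbol r_1,\dots,\boldsymbol r_s,\boldsymbol g_0^{\mathsf H}\boldsymbol h),\qquad \boldsymbol r_i=\boldsymbol P^\perp\boldsymbol D_{x_i}(\boldsymbol h+u_i\dot{\boldsymbol D}\boldsymbol g_0).$$

For $i\ge2$, apply (2) at $t=x_i+\beta$, after adding $1/\beta$ to the $k$th entry of $\boldsymbol a$. Letting $\beta\uparrow0$ gives

$$\|\boldsymbol P^\perp(\dot{\boldsymbol D}\boldsymbol f_{j_i}+\boldsymbol D_{x_i}\boldsymbol F\boldsymbol a)\|\ge\mu\qquad\text{for all }\boldsymbol a.$$

Since $\boldsymbol h-\boldsymbol r_1$ is in the range of $\boldsymbol F$, it follows that

$$\mu|u_i|/\|\boldsymbol f_k\|\le\|\boldsymbol r_1\|+\|\boldsymbol r_i\|\le\sqrt2\,\|\boldsymbol J(\boldsymbol h,\boldsymbol u)\|. \tag{15}$$

Also $\|\mathcal A\boldsymbol h\|\le\|\boldsymbol J(\boldsymbol h,\boldsymbol u)\|+\|\boldsymbol u\|$. Together with (12) and the last component of $\boldsymbol J$, this shows that $\boldsymbol J$ is injective and $\|\boldsymbol J^\dagger\|=O(1)$.

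The minimizing $\boldsymbol u$ in (4) does not depend on the phase of $\widehat{\boldsymbol g}=\widehat{\boldsymbol g}_c$, so assume $\widehat{\boldsymbol g}^{\mathsf H}\boldsymbol g_0>0$. By (a), the matrix $\widehat{\boldsymbol J}$ of (4) equals $\boldsymbol J+O(\varepsilon)$. Hence it is injective and $\widehat{\boldsymbol J}^\dagger=\boldsymbol J^\dagger+O(\varepsilon)$.

Consider the point

$$\boldsymbol h^*=\boldsymbol g_0/(\widehat{\boldsymbol g}^{\mathsf H}\boldsymbol g_0)-\widehat{\boldsymbol g},\qquad u_i^*=x_i-\hat x_i.$$

Both parts are $O(\varepsilon)$, and $\widehat{\boldsymbol g}^{\mathsf H}\boldsymbol h^*=0$. By Taylor's theorem, the $i$th residual of (4) at this point is

$$\frac{\widehat{\boldsymbol P}^\perp\boldsymbol f_{j_i}}{\|\boldsymbol f_k\|}+O(\varepsilon^2)=-\frac{\boldsymbol P^\perp\boldsymbol E_{j_i}}{\|\boldsymbol f_k\|}+O(\varepsilon^2+\varepsilon_2).$$

Here $\boldsymbol E_j$ is the $j$th column of $\boldsymbol E$, and we used $\|\widehat{\boldsymbol P}^\perp(\boldsymbol f_j+\boldsymbol E_j)\|\le2\varepsilon_2$.

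The minimizer equals $(\boldsymbol h^*,\boldsymbol u^*)$ minus $\widehat{\boldsymbol J}^\dagger$ applied to this residual. Therefore

$$u_i-u_i^*=\ell_i(\boldsymbol E)+O(\varepsilon^2+\varepsilon_2),$$

where $\ell_i$ is a linear functional that does not depend on the noise. By (15), $|\ell_i(\boldsymbol E)|\le\sqrt2\|\boldsymbol E\|_F/\mu$. So $\ell_i(\boldsymbol E)$ is a centered Gaussian of variance at most $\sigma^2/(\mu^2ML\lambda)$.

There are at most $S$ such functionals over all groups. A union bound with failure probability $p/3$ gives the first term of (6). The second follows from (14), whose right side also bounds $\varepsilon^2$ up to a constant. ∎

### C. Proof of Theorem V.1

Let $F_k=e_{\tau_k}G^{(k)}$ and $\mathcal U=\operatorname{span}_kF_k$, regarded as functions on $\mathbb R$.

**Lemma C.1.** *If $\mathcal G$ is echo-free and the delays within each family are distinct, the $F_k$ are linearly independent. Two such models with the same $\mathcal U$ have the same multiset of patterns.*

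*Proof.* Every linear relation among the spectra is a combination of relations supported on circuits. So $\mathcal G$ is the direct sum of the spans $\mathcal G_c$ of the families. Echo-freeness makes the sum $\bigoplus_{c,x}e_x\mathcal G_c$ direct as well. The $F_k$ lie in different summands and are therefore independent.

For a finite set $\Theta\subset\mathbb R\setminus\{0\}$, intersecting summand by summand gives

$$\mathcal W(\Theta):=\mathcal U\cap\sum_{t\in\Theta}e_{-t}\,\mathcal U=\operatorname{span}\{F_k:\Theta\in\mathcal S_k\}. \tag{16}$$

Here $\mathcal S_k$ consists of those $\Theta$ for which $G^{(k)}$ lies in the span of the $G^{(j)}$ in its family with $\tau_j-\tau_k\in\Theta$. Thus

$$\#\{k:\Theta_1,\dots,\Theta_n\in\mathcal S_k\}=\dim\bigcap_i\mathcal W(\Theta_i),$$

which depends only on $\mathcal U$.

Given two models, choose finitely many $\Theta_i$ that distinguish all the different collections $\mathcal S_k$ occurring in either. Inclusion–exclusion shows that the two multisets $\{\mathcal S_k\}_k$ agree.

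The minimal members of $\mathcal S_k$ are the sets $\{\tau_j-\tau_k:j\in\mathcal C\setminus\{k\}\}$, where $\mathcal C$ is a circuit through $k$. Their union, together with $0$, is the set of delays of the family minus $\tau_k$. The patterns are those among these sets that have no negative element. ∎

The next lemma is a dimension count of the kind used in [20].

**Lemma C.2.** *Let $M\ge(r+1)S+r$. For almost every $(\omega_1,\dots,\omega_M)$ and all $t_0,\dots,t_r\in\mathbb R$, no nonzero function in $\sum_ie_{t_i}\mathcal U$ vanishes at all the $\omega_m$.*

*Proof.* We may take $t_0=0$. Suppose that the assertion fails at some frequencies and shifts. Choose a basis of $\sum_ie_{t_i}\mathcal U$ among the functions $e_{t_i}F_k$. Its sample matrix has deficient column rank $q\le(r+1)S-1$.

Select a nonsingular $q\times q$ minor with row set $J$. Border it by one more column and by a row evaluated at a variable frequency $\omega$. The resulting determinant $\varphi(\vartheta,\omega)$ is analytic in $\omega$ and in $\vartheta=(t_1,\dots,t_r,\omega_J)$.

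At the given $\vartheta$, it is a nontrivial combination of independent functions of $\omega$, and it vanishes at every $\omega_m$. Each of these zeros has finite order. So for each $m\notin J$, the real or imaginary part $\varphi_m$ of some $\omega$-derivative of $\varphi$ (possibly of order zero) satisfies

$$\varphi_m(\vartheta,\omega_m)=0,\qquad\partial_\omega\varphi_m(\vartheta,\omega_m)\ne0.$$

By the implicit function theorem, these conditions define a smooth manifold of dimension $r+q<M$. Its projection to the frequencies has measure zero. There are only countably many choices of columns, rows and derivatives. ∎

*Proof of (a).* Apply Lemma C.2 with $r=K$. Then $\boldsymbol Y$ has rank $S$. The left factor of any representation is therefore $\boldsymbol F\boldsymbol A$ for an invertible $\boldsymbol A$. The analytic functions

$$G'^{(k)}=e_{-\tau_k'}\sum_jA_{jk}F_j$$

have samples $\boldsymbol\gamma_k$. With the delays $\tau_k'$, they form a model with the same $\mathcal U$.

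Suppose that the order is $K'\le K$. A circuit among the $\boldsymbol\gamma_k$ has at most $K+1$ elements. By Lemma C.2, its relation also holds for the functions $G'^{(k)}$. So the vectors and the functions satisfy the same linear relations.

The ring $\mathcal R$ is an integral domain. Over its fraction field, $\mathcal U$ spans a space of dimension $K$, by echo-freeness. The same space is spanned by $K'$ of the functions $G'^{(k)}$. Hence $K'=K$, and these functions are independent over $\mathcal R$. The second model is thus echo-free, and Lemma C.1 applies.

*Proof of (b).* Repeat this argument with $r=1$. Each equality $\boldsymbol\gamma_k=\boldsymbol\gamma_j$ involves two shifts, so it lifts to $G'^{(k)}=G'^{(j)}$. If there are at most $K$ distinct vectors, there are therefore exactly $K$, and their lifts are independent over $\mathcal R$. The families of the lifted model are then the groups of equal vectors. Delays within a group are distinct because $\boldsymbol F\boldsymbol A$ has rank $S$. Lemma C.1 applies again.

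*Proof of (c).* Label the pair so that $\tau_2=\tau_1+t_0$. By (16), the space $\mathcal U+e_{t_0}\mathcal U$ has dimension $2S-1$. By analyticity, $[\boldsymbol D_{t_0}\boldsymbol F,-\boldsymbol F]$ has full row rank $M$ for almost all frequencies. The kernel of $[\boldsymbol D_t\boldsymbol F,-\boldsymbol F]$ therefore varies continuously near $t_0$.

We obtain vectors $\boldsymbol a(t)$ and $\boldsymbol b(t)$, tending to the first and second coordinate vectors, with $\boldsymbol D_t\boldsymbol F\boldsymbol a(t)=\boldsymbol F\boldsymbol b(t)$. Replacing the first two columns of $\boldsymbol I_S$ by them gives a matrix $\boldsymbol A(t)$ that is invertible near $t_0$. The factorization $\boldsymbol Y=(\boldsymbol F\boldsymbol A(t))(\boldsymbol A(t)^{-1}\boldsymbol X)$ is the required representation. Its first two pulses have the common shape vector $\boldsymbol D_{-\tau_1}\boldsymbol F\boldsymbol a(t)$ and delays $\tau_1$ and $\tau_1+t$. ∎
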